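# Which Analytic Losses Share a Local Update Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

When do two collections of losses produce the same averaged local updates? The answer is known for quadratics. We give it for all real-analytic losses, without convexity or genericity assumptions. Every loss splits along orthogonal subspaces into one-dimensional quadratics and irreducible nonquadratic factors. For local gradient steps with any fixed momentum in $(0,1)$ and a variable step-size schedule, two collections have the same averaged map exactly when they give the same mass to every nonquadratic factor and their quadratic factors have the same spectral weights and residues. One horizon, linear in the dimension and in the number of losses, decides this. Without momentum, the classification holds under a nondegeneracy condition at one critical point of each nonquadratic factor. The squared loss of an analytic neural network with a standard output head is irreducible for every dataset. Its averaged map therefore determines every participant's loss up to an additive constant.

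## 1 Introduction

In federated averaging, several children take local steps from a common input, and the server receives the weighted mean of their endpoints (McMahan et al., 2017). Anonymous (2026) asks what two collections of children must share for these means to coincide. That work answers the question for strictly convex quadratics, using matrix-valued spectral weights and vector residues. Many different collections share these quantities. For nonquadratic losses it gives examples and remainder bounds, but no identification criterion.

We find the criterion for arbitrary analytic losses. Averaging has exactly two sources of ambiguity. Children can exchange summands that act on orthogonal subspaces, and quadratic summands can be rearranged in the ways already known. Everything else is visible in the averaged map.

Our contributions are:

1. A necessary and sufficient condition for two collections of analytic losses to share their scheduled momentum maps, decided at one explicit horizon (Theorem 1).
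2. The same classification for scheduled gradient descent under a regularity condition. It covers strongly convex children with simple Hessian spectrum at their minimizers (Theorem 2).
3. Complete descriptions of the ambiguity for neural networks and generalized linear models, with no genericity assumption on the data (Corollaries 1 and 2).

**Relation to closest work.** The quadratic forward map is due to Charles & Konečný (2021), and Charles & Rush (2022) study when iterated gradient maps are conservative. The invariants $W_\lambda,R_\lambda$ below, and their recovery by Vandermonde inversion, come from Anonymous (2026).

Attacks on secure aggregation use varying participation (Lam et al., 2021), different models for different clients (Pasquini et al., 2022), or special structure in the model and data (Marchand et al., 2023). The last of these already uses local steps to group samples by client. Here all children participate and receive identical instructions, and the losses are arbitrary analytic functions.

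Our tools come partly from geometric control. The bracket $\langle\nabla a,\nabla b\rangle$ is central to the theory of gradient systems (Crouch, 1981; Cortés et al., 2005), and identity (8) is due to Lewis & Murray (1997). Ensemble observability recovers the states of known systems from averaged outputs (Chen, 2019), whereas our systems are unknown. Rank stabilization is a standard device in discrete-time control (see Jakubczyk & Sontag, 1990), applied to network training by Yi & You (2026). The factorization is analogous to that of de Rham (1952). The use of focal points in Lemma 2 is familiar from cylinder theorems (Hartman & Nirenberg, 1959).

## 2 Same rule, different decompositions

A *loss* is a real-analytic function $F:\mathbb R^d\to\mathbb R$. *Quadratic* means polynomial of degree at most two. A *decomposition* $\mathcal P$ consists of child losses $F_1,\dots,F_K$ with masses $p_k>0$ that sum to one.

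Fix a momentum $\beta\in[0,1)$. Given an input $w$ and a schedule $\eta\in\mathbb R^E$, each child runs the heavy-ball rule (Polyak, 1964)
$$x_{-1}=x_0=w,\qquad x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta_t\nabla F_k(x_t).\tag{1}$$
The *local update map* $P_E(w;\eta)$ is the mass-weighted mean of the endpoints $x_E$. It is analytic in $(w,\eta)$. Its values for small positive steps and inputs in a small ball therefore determine it everywhere.

Primes mark a second decomposition $\mathcal P'$ with $K'$ children. We do not assume a common pool of examples, common masses, or $K=K'$.

**Factors.** A subspace *reduces* $F$ if it is invariant under $\nabla^2F(x)$ for every $x$. Its orthogonal complement then reduces $F$ too. Choose an orthogonal splitting $\mathbb R^d=\bigoplus_iU_i$ into minimal nonzero reducing subspaces, and let $\Pi_U$ denote the orthogonal projector onto $U$. Mixed second derivatives vanish, so
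$$F=F(0)+\sum_if_i,\qquad f_i(x)=F(\Pi_{U_i}x)-F(0).$$

If a factor is quadratic, minimality forces its subspace to be a line. It then has the form $\frac\lambda2\langle e,x\rangle^2+r\langle e,x\rangle$, where the unit vector $e$ spans that line.

Every other factor is *irreducible*, in the following sense. Let $U_f$ be the span of all gradients of $f$. We call $f$ irreducible if $f(0)=0$, $f$ is not quadratic, and no proper nonzero subspace of $U_f$ reduces $f$. For a nonquadratic factor $f_i$, the space $U_{f_i}\subset U_i$ is nonzero and reducing, so it equals $U_i$.

The *signature* of $\mathcal P$ consists of
$$m(f)=\sum_{k:\ f\text{ is a factor of }F_k}p_k,\qquad W_\lambda=\sum p_k\,ee^\top,\qquad R_\lambda=\sum p_k\,r\,e.$$
Here $f$ ranges over irreducible losses, and the last two sums run over all quadratic factors of curvature $\lambda$ in all children. The signature satisfies
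$$\sum_fm(f)\,\Pi_{U_f}+\sum_\lambda W_\lambda=I.\tag{2}$$
Our proofs work for any choice of splittings. Applying Theorem 1 with $\mathcal P'=\mathcal P$ shows that the signature does not depend on that choice.

**Brackets.** Put $\{a,b\}=\langle\nabla a,\nabla b\rangle$. A *bracket polynomial* is a real linear combination of the formal expressions $F$, $\{F,F\}$, $\{F,\{F,F\}\}$, and all further iterated brackets. These form a vector space $\mathcal B$. We write $b(F)$ for the function obtained by evaluating $b\in\mathcal B$ on $F$.

## 3 What averaging forgets

**Theorem 1 (Classification of analytic local update maps).** *Fix $0<\beta<1$. For any two decompositions, the following are equivalent.*

- *(a) For one horizon $E\ge2(K+K')d$, the maps $P_E$ and $P'_E$ agree on a nonempty open set of pairs $(w,\eta)$.*
- *(b) For every $b\in\mathcal B$, the function $\sum_kp_k\,b(F_k)-\sum_lp'_l\,b(F'_l)$ is constant.*
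- *(c) The decompositions have the same signature.*
- *(d) Their mean endpoints agree at every input and horizon, for every rule $x_t=w-\sum_{s<t}a_{ts}\nabla F(x_s)$ with fixed real coefficients.*

The rules in (d) include gradient descent, Nesterov's method, and gradient steps with a proximal term centered at $w$. If the signatures differ, $P_E-P'_E$ is a nonzero analytic map at the horizon in (a). One exact query, drawn from any density on $(w,\eta)$, then separates the decompositions with probability one.

The first two bracket means in (b) encode the objective and the gradient variance. Anonymous (2026) shows that these two functions do not determine the three-step map. Theorem 1 extends them to a complete list of scalar invariants.

The proof has three main steps. First, a momentum schedule lets the server read the gradient of every bracket mean. Second, each irreducible factor has a nonconstant Hessian eigenvalue that these means detect, so its contribution can cancel only against factors with the same eigenvalue function. Third, one of those factors must agree with it on a space of functions closed under brackets, which forces the two factors to be equal. Appendices A–C give the details.

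**The horizon must grow with the number of children.** Proposition 8 of Anonymous (2026) gives scalar quadratic decompositions with $K$ children, equal weights $W_\lambda$ and different residues. Their moments $\sum_\lambda\lambda^jR_\lambda$ agree for $j\le K-2$. By (7), their maps agree through horizon $K-1$ under every rule in (d).

**Smoothness is not enough.** Let $\chi\ne0$ be smooth, supported in $(1,2)$, with $|\chi''|\le1/2$. Compare the equal-mass, strongly convex pairs
$$\Big(\tfrac{x^2}2+\chi(x)+\chi(-x),\ \tfrac{x^2}2\Big)\quad\text{and}\quad\Big(\tfrac{x^2}2+\chi(x),\ \tfrac{x^2}2+\chi(-x)\Big).$$
If $w\neq0$ and $0\le\eta_t\le\frac23(1-\sqrt\beta)^2$, induction in (1) gives $x_{t+1}/x_t\ge\sqrt\beta$. The iterates keep their sign, so the two maps agree for all such schedules, although the factors differ.

## 4 When gradient descent suffices

Call an irreducible loss $f$ *regular* if it has a critical point where the Hessian, restricted to $U_f$, has distinct nonzero eigenvalues. If a child is strongly convex and has simple Hessian spectrum at its minimizer, all its irreducible factors are regular. Different children may share minimizers and Hessians.

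**Theorem 2 (Classification without momentum).** *Let $\beta=0$ and assume condition (a). Then $m(f)=m'(f)$ for every regular irreducible $f$. Conditions (a)–(d) are equivalent in each of the following cases:*

- *(i) all irreducible factors of both decompositions are regular;*
- *(ii) all factors of $\mathcal P$ are irreducible and regular, and $\mathcal P'$ is arbitrary.*

The proof again matches a Hessian eigenvalue between two factors. It then studies the functions that take equal values along the trajectories of both. At a regular critical point, every monomial in the Taylor series of such a function is again such a function. Comparing monomials identifies the two gradients (Appendix D).

## 5 Learning examples

In this section $0<\beta<1$. A child's loss is the mean over its examples. In a partition of a pool, masses are proportional to child sizes.

### 5.1 Neural networks

Consider the prediction
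$$\hat y(z)=v_0+\sum_{j=1}^Jv_j\,\sigma\big(\langle u_j,\xi_\vartheta(z)\rangle\big),\qquad J\ge1,$$
with loss $\frac12(\hat y(z)-y)^2$ and all of $(v,u,\vartheta)$ trained. The activation $\sigma$ is analytic and not affine. The feature vector $\xi_\vartheta(z)$ has last coordinate $1$ and is analytic in $\vartheta$, but is otherwise arbitrary. It may be a deep network, or simply $(z,1)$ as in the GELU model of Anonymous (2026).

**Corollary 1 (The mean determines every network loss).** *For every nonempty finite dataset, $F-F(0)$ is irreducible. Hence two decompositions with such children satisfy (a) exactly when the measures $\sum_kp_k\,\delta_{F_k-F_k(0)}$ coincide.*

*Suppose also that $\sigma$ is not a polynomial, and that the examples of a finite pool have distinct feature vectors for some $\vartheta$. Then, for almost every $(w,\eta)$, the single vector $P_{4Kd}(w;\eta)$ distinguishes all partitions of the pool into at most $K$ children.*

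### 5.2 Generalized linear models

Let example $i$ have loss $\psi_i(\langle z_i,w\rangle)+\frac\gamma2\|w\|^2$. Assume that each $\psi_i$ is analytic and not a polynomial, and that the $z_i$ are nonzero and pairwise nonparallel. Logistic regression is one instance. Join two examples of the same child when $\langle z_i,z_j\rangle\ne0$, and call the connected components *clusters*.

**Corollary 2 (Only orthogonal clusters can move).** *Two partitions of this pool satisfy (a) exactly when they have the same clusters and each cluster lies in a child of the same size in both. In particular, if no two $z_i$ are orthogonal, the map determines the partition.*

Appendix E proves both corollaries.

## 6 Discussion and conclusion

For analytic losses, the spectral ambiguity of local averaging is confined to exactly quadratic factors. Each nonquadratic factor survives averaging, along with its total mass. For the networks of Section 5.1, the map hides only additive constants, the ordering of the children, and the division of mass among identical losses.

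The results concern exact, deterministic, full-batch maps. They provide no noise tolerance or efficient reconstruction algorithm. Equal signatures give equal maps under all rules in (d), but our converses require the step size to vary within a round. We have not proved a converse for constant steps, or for irregular factors without momentum.

## A Brackets and straight lines

Throughout, $\Omega\subset\mathbb R^d$ is an open ball. For a loss $F$ we write $g=\nabla F$, $H=\nabla^2F$ and $T(v)=\partial_vH$. The matrix $T(v)$ is symmetric, and $T(v)v'=T(v')v$. The Jacobian of a vector field $Y$ is $DY$.

### A.1 Gradient steps in terms of brackets

For an analytic function $a$ on $\Omega$, set $\Phi_t(x)=x+t\nabla a(x)$ and expand in $t$:
$$\mathcal D^a(t)u:=u\circ\Phi_t=\sum_{j\ge0}t^jD^a_ju,\qquad D_j^au=\tfrac1{j!}\nabla^ju[\nabla a,\dots,\nabla a].$$

**Lemma 1.** *The following hold with coefficients that do not depend on $a$.*

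- *(i) For $j\ge1$, $D^a_j$ is a linear combination of nonempty products of operators $\{b(a),\cdot\}$ with $b\in\mathcal B$.*
- *(ii) For $j\ge0$, differentiation along $(\nabla^2a)^j\nabla a$ is a linear combination of nonempty products of $D^a_1,D^a_2,\dots$.*

*Consequently $s_j(F):=\langle g,H^jg\rangle$ is a bracket polynomial in $F$.*

*Proof.* Locally and for small $t$, define $a_t$ by $a_t\circ\Phi_t=a+\frac t2\|\nabla a\|^2$. Differentiating in $x$ gives $(\nabla a_t)\circ\Phi_t=\nabla a$. Differentiating in $t$ then gives the Hamilton–Jacobi equation $\partial_ta_t=-\frac12\{a_t,a_t\}$, with $a_0=a$. Hence the Taylor coefficients of $a_t$ in $t$ are fixed bracket polynomials in $a$.

We also have $\partial_t\mathcal D^a(t)u=\mathcal D^a(t)\{a_t,u\}$. Comparing powers of $t$ proves (i) by induction.

The chain rule gives
$$\partial_t(u\circ\Phi_t)=\big\langle(I+t\nabla^2a)^{-1}\nabla a,\ \nabla(u\circ\Phi_t)\big\rangle.$$
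So the formal series $(\partial_t\mathcal D^a)(\mathcal D^a)^{-1}$ is differentiation along $\sum_j(-t)^j(\nabla^2a)^j\nabla a$, which proves (ii). Finally, $s_j(F)$ is the derivative of $F$ along $H^jg$. ∎

### A.2 From lines to translations

**Lemma 2.** *Let $Y$ be an analytic vector field on $\Omega$ with symmetric Jacobian. Let $h$ be a loss with $h(x+tY(x))=h(x)$ for each $x\in\Omega$ and all small $t$. Then $\langle\nabla h(y),Y(x)\rangle=0$ for all $y\in\mathbb R^d$ and $x\in\Omega$.*

*Proof.* By analyticity in $t$, the hypothesis holds for all real $t$. Differentiating in $x$ gives
$$(I+tDY(x))\,\nabla h(x+tY(x))=\nabla h(x).\tag{3}$$
Suppose $DY(x)e=\kappa e$ with $\kappa\ne0$. Taking $t=-1/\kappa$ shows that $\langle e,\nabla h(x)\rangle=0$. Hence $DY(x)\nabla h(x)=0$.

Equation (3) now yields $\nabla h(x+tY(x))=\nabla h(x)$ for small $t$. Thus every partial derivative of $h$ satisfies the hypothesis of the lemma. By induction, $h$ has the same Taylor coefficients at $x$ and at $x+tY(x)$. It follows that $h(y+tY(x))=h(y)$ for all $y$ and $t$. ∎

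**Lemma 3 (Splitting).** *Let $\mathcal J$ be a vector space of analytic functions on $\Omega$ that is closed under the bracket. Put $U=\operatorname{span}\{\nabla u(x):u\in\mathcal J,\ x\in\Omega\}$.*

- *(i) If a loss $h$ satisfies $\{h,u\}=0$ for all $u\in\mathcal J$, then $\nabla h\perp U$ everywhere.*
- *(ii) If a loss $F$ satisfies $\{F,u\}\in\mathcal J$ for all $u\in\mathcal J$, then $U$ reduces $F$.*

*Proof.* (i) Let $u\in\mathcal J$. Every $b(u)$ lies in $\mathcal J$, so Lemma 1(i) gives $D^u_jh=0$ for $j\ge1$. Now apply Lemma 2 with $Y=\nabla u$.

(ii) Let $e\perp U$, so that $\partial_e$ annihilates $\mathcal J$. For $u\in\mathcal J$ we get $0=\partial_e\{F,u\}=\{\partial_eF,u\}$. By (i), $He\perp U$ everywhere. ∎

## B Active eigenvalues

Consider finitely many losses $h$ and a nonempty open set. Choose a point of that set where the union of their Hessian spectra has the largest possible size. On a small ball $\Omega$ around this point, no eigenvalue splits. The distinct eigenvalues therefore form a finite list $\Lambda$ of analytic functions on $\Omega$, no two of which agree at any point. The spectral projectors $\Pi_{h,\lambda}$ of $\nabla^2h$ are analytic and have constant rank, possibly zero. We call such a ball *adapted*.

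On an adapted ball, put $Y_{h,\lambda}=\Pi_{h,\lambda}\nabla h$ and $\omega_{h,\lambda}=\|Y_{h,\lambda}\|^2$. Then
$$(\nabla^2h)^j\nabla h=\sum_{\lambda\in\Lambda}\lambda^jY_{h,\lambda},\qquad s_j(h)=\sum_{\lambda\in\Lambda}\lambda^j\omega_{h,\lambda}.\tag{4}$$
We say that $\lambda$ is *active* for $h$ if $Y_{h,\lambda}\not\equiv0$.

**Lemma 4.** *If all active eigenvalues of a loss $F$ on an adapted ball are constant, then $F$ is quadratic.*

*Proof.* By Lagrange interpolation, each active component $Y_\mu$ is a fixed polynomial in $H$ applied to $g$. It therefore extends analytically to $\mathbb R^d$, and the identities $g=\sum_\mu Y_\mu$ and $HY_\mu=\mu Y_\mu$ hold everywhere. Differentiating the second gives
$$T(Y_\mu)+(H-\mu I)DY_\mu=0.\tag{5}$$
Fix an active $\lambda$. Write $Y=Y_\lambda$ and $\tilde H=H-\lambda I$, and let $\Pi$ be the pointwise projector onto $\ker\tilde H$.

*The integral curves of $Y$ are straight.* Equation (5) with $\mu=\lambda$ gives $\Pi T(Y)=0$. Transposing gives $T(Y)Y=0$, and so $\tilde H(DY)Y=0$. For $\mu\ne\lambda$, apply (5) to $Y$ and project with $\Pi$. Since $T(Y_\mu)Y=T(Y)Y_\mu$, this gives $\Pi(DY_\mu)Y=0$. Therefore
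$$(DY)Y=\Pi(DY)Y=\Pi HY=\lambda Y.$$

Put $x_t=x+tY(x)$ and $\tilde g(x)=g(x)-\lambda x$. The derivative of $\tilde g$ along $Y$ is $\tilde HY=0$. Hence
$$Y(x_t)=(1+\lambda t)Y(x),\qquad\tilde g(x_t)=\tilde g(x),\tag{6}$$
first for small $t$ and then, by analyticity, for all real $t$. In particular, $g^\perp=g-Y$ satisfies $g^\perp(x_t)=g^\perp(x)$.

*The field $Y$ is a gradient.* Differentiate the second identity of (6) in $x$ and transpose:
$$(I+tDY(x)^\top)\tilde H(x_t)=\tilde H(x).$$
Applying both sides to $z_t=\sum_{\mu\ne\lambda}Y_\mu(x_t)/(\mu-\lambda)$ gives
$$(I+tDY(x)^\top)g^\perp(x)=\tilde H(x)z_t.$$
The vectors $Y_\mu(x_t)$ with $\mu\neq\lambda$ are orthogonal and sum to $g^\perp(x)$, so $z_t$ is bounded in $t$. This forces $DY^\top g^\perp=0$.

For $\omega=\|Y\|^2=\langle Y,g\rangle$ we obtain
$$\nabla\omega=DY^\top g+HY=\tfrac12\nabla\omega+\lambda Y.$$
Thus $Y_\lambda$ is a gradient whenever $\lambda\ne0$. If $0$ is active, then $Y_0=g-\sum_{\mu\ne0}Y_\mu$ is a gradient as well.

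*The Hessian is constant.* By (6), Lemma 2 applies to each coordinate of $\tilde g$, on any ball. It gives $H(y)Y_\lambda(x)=\lambda Y_\lambda(x)$ for all $x,y$. Summing over $\lambda$ shows that $H(y)g(x)$ does not depend on $y$. Moreover, $H(y)$ annihilates every vector orthogonal to all gradients. So $H$ is constant. ∎

**Lemma 5 (Separation).** *Let $\kappa_1,\dots,\kappa_n$ be analytic functions on a ball, and let $y_1,\dots,y_n$ be analytic scalar or vector functions there. Suppose $\sum_i\kappa_i^jy_i$ is constant for every $j\ge0$. If $\kappa_1$ is nonconstant, then $\sum_{i:\kappa_i\equiv\kappa_1}y_i=0$.*

*Proof.* Merge terms with identical $\kappa_i$, and treat each coordinate separately. At a dense set of points $x$, the values $\kappa_i(x)$ are distinct and $\nabla\kappa_1(x)\ne0$. Choose a polynomial $\varphi$ that vanishes at all these values, with derivative $1$ at $\kappa_1(x)$ and $0$ at the others. The gradient of the constant function $\sum_i\varphi(\kappa_i)y_i$ at $x$ equals $y_1(x)\nabla\kappa_1(x)$. Hence $y_1(x)=0$. ∎

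## C Proof of Theorem 1

### C.1 The signature determines the maps

Under a rule in (d), the components of an iterate in the subspaces $U_i$ evolve independently. A child's displacement is thus the sum of the displacements $\delta_f(w)$ obtained by running the rule on each factor $f$.

For a quadratic factor, induction gives $\delta_f(w)=\phi_E(\lambda)(\lambda ee^\top w+re)$, where $\phi_0=0$ and $\phi_t=-\sum_{s<t}a_{ts}(1+\lambda\phi_s)$. The polynomial $\phi_E$ has degree less than $E$. The mean endpoint is
$$w+\sum_fm(f)\,\delta_f(w)+\sum_\lambda\phi_E(\lambda)\,(\lambda W_\lambda w+R_\lambda).\tag{7}$$
So (c) implies (d). Rule (1) is among the rules in (d), so (d) implies (a).

### C.2 One horizon gives all horizons

This subsection also applies when $\beta=0$. List the children of both decompositions together, with signed masses $c_k$ equal to $p_k$ or $-p'_l$. Put $N=(K+K')d$, and for $x=(x^k)\in\mathbb R^N$ define
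$$\mathbf F(x)=\sum_kF_k(x^k),\qquad\ell(x)=\sum_kc_kx^k.$$
Run (1) on $\mathbf F$ from $\mathbf w=(w,\dots,w)$. Then $P_E-P'_E=\ell(x_E)$.

Let $S_E(w,\eta)=(x_E,x_{E-1})$. Let $\mathcal I_E$ be the set of analytic functions $u$ on $\mathbb R^{2N}$ with $u\circ S_E\equiv0$. A zero first step changes nothing, so $S_{E+1}(w,0,\eta)=S_E(w,\eta)$. Hence the sets $\mathcal I_E$ are nonincreasing, and the maximal ranks $r_E$ of the maps $S_E$ are nondecreasing. Since $1\le r_E\le2N$, some $n<2N$ has $r_n=r_{n+1}$.

Choose $(w,\eta)$ where $S_n$ has rank $r_n$. Then $S_{n+1}$ has constant rank $r_n$ near $(w,0,\eta)$, and maps a small neighborhood onto an $r_n$-dimensional submanifold. The image of $S_n$ contains a nonempty relatively open part of this submanifold. If $u\in\mathcal I_n$, then $u\circ S_{n+1}$ vanishes on an open set, and hence everywhere. Thus $\mathcal I_n=\mathcal I_{n+1}$.

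A function lies in $\mathcal I_{E+1}$ exactly when its composition with every one-step transition lies in $\mathcal I_E$. By induction, $\mathcal I_E=\mathcal I_n$ for all $E\ge n$. Condition (a) therefore implies $\ell(x_E)=0$ for all inputs, horizons and schedules.

### C.3 Momentum exposes the bracket means

Put $\tau_t=1-\beta^t$ and $a_s=-\eta_s\beta^{-s}/(1-\beta)$. Solving (1) gives
$$x_t=\mathbf w+\sum_{s<t}a_s(\tau_t-\tau_s)\nabla\mathbf F(x_s).$$
For arbitrary real numbers $\alpha_j$ and $\theta_j$, define
$$y_i=\mathbf w+\sum_{j<i}\alpha_j(\theta_i-\theta_j)\nabla\mathbf F(y_j),\qquad0\le i\le n.$$

Suppose $\theta_i=\tau_{t_i}$ for integers $t_0<\dots<t_n$. Choosing $a_{t_j}=\alpha_j$ and all other $a_s=0$ gives $y_n=x_{t_n}$, so $\ell(y_n)=0$. The function $\ell(y_n)$ is analytic in $\theta\in\mathbb R^{n+1}$, and the numbers $\tau_t$ accumulate at $1$. Apply the identity theorem to $\theta_n$, then to $\theta_{n-1}$, and so on. This shows that $\ell(y_n)=0$ for all real $\theta$ and $\alpha$.

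On the space of pairs $(x,v)$, consider the vector fields $Z=v\cdot\partial_x$ and $a^\uparrow=\nabla a(x)\cdot\partial_v$. Starting at $(\mathbf w,0)$, follow $\mathbf F^\uparrow$ for time $\alpha_j$ and then $Z$ for time $\theta_{j+1}-\theta_j$, for $j=0,\dots,n-1$. The final position is $y_n$. So $\ell$ vanishes after every finite composition of these two flows.

Differentiating in the flow times shows that $(L\ell)(\mathbf w,0)=0$ for every product $L$ of the operators $Z$ and $\mathbf F^\uparrow$. Direct computation gives $[Z,b^\uparrow]=(\nabla^2b\,v)\cdot\partial_v-\nabla b\cdot\partial_x$, and then
$$[a^\uparrow,[Z,b^\uparrow]]=\{a,b\}^\uparrow.\tag{8}$$
For each $b\in\mathcal B$, the operator $b(\mathbf F)^\uparrow$ is therefore a linear combination of such products. Since $b(\mathbf F)(x)=\sum_kb(F_k)(x^k)$,
$$0=\big(b(\mathbf F)^\uparrow Z\ell\big)(\mathbf w,0)=\sum_kc_k\nabla b(F_k)(w).$$
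Thus (a) implies (b).

### C.4 Irreducible factors cannot cancel

Assume (b). Functions on orthogonal subspaces have zero bracket, so $b(F_k)$ is the sum of $b$ over the factors of $F_k$, up to a constant. Collecting equal factors gives a finite set $\mathcal S$ of distinct factors and coefficients $c_h\ne0$ such that
$$\sum_{h\in\mathcal S}c_h\,b(h)\ \text{ is constant for every }b\in\mathcal B.\tag{9}$$
For irreducible $h$, the coefficient is $c_h=m(h)-m'(h)$.

Suppose that $\mathcal S$ contains an irreducible $f$. Choose a ball $\Omega$ adapted to $\mathcal S$, and a smaller concentric ball $\Omega'$. By Lemma 4, $f$ has a nonconstant active eigenvalue $\lambda$.

**Step 1: a second factor.** We show that some $f'\in\mathcal S\setminus\{f\}$ has $\lambda$ as an active eigenvalue and satisfies
$$\{b(f)-b(f'),\lambda\}=0\quad\text{on }\Omega,\text{ for all }b\in\mathcal B.\tag{10}$$

Fix $b$ and put $\Phi_t^h(x)=x+t\nabla b(h)(x)$. By Lemma 1, each Taylor coefficient in $t$ of $s_j(h)\circ\Phi^h_t$ is a fixed bracket polynomial in $h$. By (9) and analyticity, $\sum_hc_h\,s_j(h)\circ\Phi^h_t$ is constant in $x$. For small $t$, equation (4) rewrites this function on $\Omega'$ as
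$$\sum_{h\in\mathcal S}\sum_{\mu\in\Lambda}(\mu\circ\Phi^h_t)^j\,c_h\,(\omega_{h,\mu}\circ\Phi^h_t).$$

For small $t$, the function $\lambda\circ\Phi_t^f$ is nonconstant and differs from every $\mu\circ\Phi^h_t$ with $\mu\ne\lambda$. Also $\omega_{f,\lambda}\circ\Phi^f_t\not\equiv0$. Lemma 5 therefore gives some $h\ne f$ for which $\lambda$ is active and $\lambda\circ\Phi^h_t=\lambda\circ\Phi^f_t$. One such $h$ serves for a sequence of nonzero $t$ tending to $0$. Differentiating at $t=0$ gives $\{b(f)-b(h),\lambda\}=0$ on $\Omega'$, and hence on $\Omega$.

For each candidate $h$, the $b$ satisfying this identity form a subspace of $\mathcal B$. A real vector space is not a finite union of proper subspaces, so a single $h=f'$ serves for all $b$. This factor has a nonconstant Hessian eigenvalue, so it is irreducible.

**Step 2: a shared bracket algebra.** Write $\omega=\omega_{f,\lambda}$ and $\omega'=\omega_{f',\lambda}$. Let $a$ be an iterated bracket in letters $y_0,\dots,y_q$ with $q\ge1$, in which each of $y_1,\dots,y_q$ occurs exactly once. The letter $y_0$ may occur any number of times, and $a=y_1$ is allowed. For polynomials $\varphi_1,\dots,\varphi_q$, we claim that
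$$a\big(f,\varphi_1(\lambda)\omega,\dots,\varphi_q(\lambda)\omega\big)=a\big(f',\varphi_1(\lambda)\omega',\dots,\varphi_q(\lambda)\omega'\big).\tag{11}$$

Let $\Delta$ be the difference of the two sides, and fix $x\in\Omega$. The number $\{\Delta,\lambda\}(x)$ depends only on the derivatives at $x$ of the arguments of $a$, up to some finite order $n$. Choose polynomials $\psi_i$ that agree with $\varphi_i$ through order $n$ at $\lambda(x)$, and vanish through order $n$ at the other values $\mu(x)$, $\mu\in\Lambda$.

By Lemma 1, $\langle\nabla h,\psi_i(\nabla^2h)\nabla h\rangle$ is a bracket polynomial in $h$. By (4), it agrees with $\varphi_i(\lambda)\omega_{h,\lambda}$ through order $n$ at $x$, for both $h=f$ and $h=f'$. Substituting these bracket polynomials into $a$ and using (10) gives $\{\Delta,\lambda\}(x)=0$. Hence $\{\Delta,\lambda\}\equiv0$ for all choices of the $\varphi_i$.

Now fix $\varphi_2,\dots,\varphi_q$. The product and chain rules give a finite expansion
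$$\Delta=\sum_r\varphi_1^{(r)}(\lambda)\,\Delta_r,$$
with analytic coefficients $\Delta_r$ that do not depend on $\varphi_1$. Suppose some coefficient is not identically zero, and let $r$ be the largest such index. At any $x\in\Omega$, the choice $\varphi_1(z)=(z-\lambda(x))^{r+1}$ gives
$$0=\{\Delta,\lambda\}(x)=(r+1)!\,\Delta_r(x)\,\|\nabla\lambda(x)\|^2.$$
This is impossible, because $\Delta_r$ and $\|\nabla\lambda\|^2$ are nonzero analytic functions. So (11) holds.

**Step 3: the two factors are equal.** Let $\mathcal J$ be the span of the functions in (11). It is closed under the bracket. Applying (11) to $\{y_0,a\}$ shows that
$$\{f,u\}=\{f',u\}\in\mathcal J\qquad\text{for all }u\in\mathcal J.$$

Let $U$ be the span of the gradients of $\mathcal J$. It is nonzero, since $\mathcal J$ contains $\omega$ and $\lambda\omega$, which cannot both be constant.

If $e\perp U_f$, then $f$ and its derivatives are constant along segments in direction $e$. Within $\Omega$, so are the continuous eigenvalue $\lambda$, the function $\omega$, and hence all of $\mathcal J$. Thus $U\subset U_f$. The same argument gives $U\subset U_{f'}$.

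By Lemma 3(ii), $U$ reduces both $f$ and $f'$. Irreducibility gives $U=U_f=U_{f'}$. By Lemma 3(i), $\nabla(f-f')$ is orthogonal to $U$. It also lies in $U$, so it vanishes. Since $f(0)=f'(0)$, we get $f=f'$, a contradiction. Therefore $m=m'$.

### C.5 The quadratic factors

Only quadratic factors remain in (9). Take gradients there with $b(F)=F$, and with $b=s_{j-1}/2$ for $j\ge1$. This gives
$$\sum_\lambda\lambda^j\big[\lambda(W_\lambda-W'_\lambda)x+R_\lambda-R'_\lambda\big]=0\qquad(j\ge0,\ x\in\mathbb R^d).\tag{12}$$
Vandermonde inversion yields $R_\lambda=R'_\lambda$ for all $\lambda$, and $W_\lambda=W'_\lambda$ for $\lambda\ne0$. Equation (2) then gives $W_0=W'_0$. So (b) implies (c), which completes the proof. ∎

## D Proof of Theorem 2

Keep $\mathcal S$ and $c_h$ as defined in Appendix C.4. Let $G^h_\eta$ be the endpoint map of gradient descent on $h$ with schedule $\eta$. Appendices C.1 and C.2 give $\sum_hc_h(G^h_\eta-\mathrm{id})=0$ for all schedules.

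Append further steps to $\eta$ and take Taylor coefficients in their step sizes. This gives $\sum_hc_h(D^h_{j_1}\cdots D^h_{j_r}\mathrm{id})\circ G^h_\eta=0$ whenever $r\ge1$ and all $j_i\ge1$. By Lemma 1(ii),
$$\sum_hc_h\big((\nabla^2h)^j\nabla h\big)\circ G^h_\eta=0\qquad(j\ge0).\tag{13}$$

Suppose $\mathcal S$ contains a regular irreducible $f$. Choose orthonormal coordinates centered at its regular critical point, so that $U_f$ is spanned by $e_1,\dots,e_n$ and
$$H_0=\nabla^2f(0)=\operatorname{diag}(\kappa_1,\dots,\kappa_n,0,\dots,0).$$
The $\kappa_i$ are distinct and nonzero. On a ball $B$ around the origin, the $n$ nonzero eigenvalues of $\nabla^2f$ remain distinct and are analytic. Choose an adapted ball $\Omega\subset B$ and a smaller concentric ball $\Omega'$. Lemma 4 gives a nonconstant active eigenvalue $\lambda$ of $f$, and it extends analytically to $B$.

### D.1 Matching the eigenvalue along trajectories

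Fix $E$, and apply Lemma 5 to (13) using (4), as in Step 1 above. For each small $\eta\in\mathbb R^E$, some $h\ne f$ has $\lambda$ as an active eigenvalue and satisfies $\lambda\circ G^h_\eta=\lambda\circ G^f_\eta$ on $\Omega'$.

For each $h$, the schedules satisfying this identity form a closed set, so one of these sets has nonempty interior. By analyticity, that $h$ serves for all small $\eta$. Some $h=f'$ serves for infinitely many $E$, and hence for all $E$ by padding with zero steps. This $f'$ is irreducible.

Let $\mathcal A$ be the set of formal series $u\in\mathbb R[[x_1,\dots,x_n]]$ such that
$$D^f_{j_1}\cdots D^f_{j_r}u=D^{f'}_{j_1}\cdots D^{f'}_{j_r}u\quad\text{in }\mathbb R[[x_1,\dots,x_d]]$$
for all finite sequences of indices. The preceding identities extend from $\Omega'$ to $B$ after taking Taylor coefficients in $\eta$. So $\mathcal A$ contains the nonconstant Taylor series of $\lambda$.

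The set $\mathcal A$ is invariant under each $D^f_j$. It is an algebra, because $\mathcal D^f(t)$ and $\mathcal D^{f'}(t)$ are multiplicative. It is closed in the adic topology, because each defining operator has finite order.

### D.2 Passing to monomials

We claim that every monomial occurring in an element of $\mathcal A$ belongs to $\mathcal A$. Let $V_s$ consist of the elements of $\mathcal A$ truncated after degree $s$. Let $V^0_s$ be its subspace of homogeneous polynomials of degree $s$.

Since $\nabla f(x)=H_0x+O(\|x\|^2)$, applying $\sum_{j\le s}t^jD^f_j$ shows that $V^0_s$ is invariant under $q\mapsto q\circ(I+tH_0)$. For all but finitely many $t$, this operator has distinct eigenvalues $\prod_i(1+t\kappa_i)^{\alpha_i}$ on the monomials $x^\alpha$ of degree $s$ in $x_1,\dots,x_n$. Hence $V_s^0$ is spanned by monomials.

Let $u\in\mathcal A$ have degree-$s$ part $u_s$. The operator $D^f_s$ annihilates terms of degree below $s$ and does not lower the order of the other terms. So the truncation of $D^f_su$ is $u_s\circ H_0$, which therefore lies in $V^0_s$. This polynomial has the same monomials as $u_s$. All monomials of $u_s$ thus lie in $V_s$.

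Subtracting $u_s$ from the truncation of $u$ also shows that $V_{s-1}\subset V_s$. Each monomial of $u_s$ therefore lies in $V_{s'}$ for every $s'\ge s$. It is an adic limit of elements of $\mathcal A$, which proves the claim.

### D.3 Recovering the gradient

Let $\Gamma=\{\gamma:x^\gamma\in\mathcal A\}$. This set is closed under addition and contains a nonzero exponent. Choose $\alpha\in\Gamma$ whose support $I_\alpha$ contains the support of every element of $\Gamma$.

For $i\le n$, put $r_i=\partial_if/x_i$ and $r'_i=\partial_if'/x_i$ in the fraction field of $\mathbb R[[x_1,\dots,x_d]]$. The $r_i$ are distinct and nonzero, because $x_j\partial_if=\kappa_ix_ix_j+O(\|x\|^3)$. For $\gamma\in\Gamma$, dividing $\mathcal D^f(t)x^\gamma=\mathcal D^{f'}(t)x^\gamma$ by $x^\gamma$ gives
$$\prod_i(1+tr_i)^{\gamma_i}=\prod_i(1+tr'_i)^{\gamma_i}\ \in\ x^{-\gamma}\mathcal A[t].\tag{14}$$
A derivation that annihilates $\mathcal A$ annihilates the coefficients of this polynomial. Logarithmic differentiation at $\gamma=\alpha$, followed by partial fractions in $t$, shows that it annihilates $r_i$ for every $i\in I_\alpha$.

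Apply this to $\partial_j$ with $j\notin I_\alpha$. We get $\partial_j\partial_if=0$ for all $i\in I_\alpha$, so the coordinates in $I_\alpha$ span a reducing subspace. By irreducibility, $I_\alpha=\{1,\dots,n\}$.

Comparing roots in (14) at $\gamma=\alpha$ now gives $r'_i=r_{\pi(i)}$ for a permutation $\pi$. Comparing multiplicities gives $\gamma_{\pi(i)}=\gamma_i$ for all $\gamma\in\Gamma$.

Suppose $\pi(i)=j\ne i$. Then $x_i\partial_i-x_j\partial_j$ annihilates $\mathcal A$, and hence every $r_l$. With $S=e_ie_i^\top-e_je_j^\top$, this says that $H(x)Sx=Sg(x)$ for the loss $f$. Differentiating gives
$$T(Sx)=SH(x)-H(x)S.$$
The left side is symmetric and the right side is skew-symmetric, so both vanish. The eigenspace $\mathbb Re_i$ of $S$ then reduces $f$. Since $n\ge2$ in this case, this contradicts irreducibility.

So $\pi$ is the identity, and $\partial_if'=\partial_if$ for $i\le n$. It follows that $U_f$ reduces $f'$. It also lies in $U_{f'}$, because $\nabla^2f'(0)e_i=\kappa_ie_i$. Irreducibility gives $U_f=U_{f'}$ and then $\nabla f=\nabla f'$. Factors share the same normalization, so $f=f'$, a contradiction. This proves $m(f)=m'(f)$ for every regular irreducible $f$.

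In case (i), only quadratic factors remain in $\mathcal S$. Equation (13) with the empty schedule is then (12), and Appendix C.5 gives (c). In case (ii), the factors of $\mathcal P$ have the same masses in $\mathcal P'$ and already contribute $I$ in (2). All other terms for $\mathcal P'$ are positive semidefinite, so they vanish, which again gives (c).

Conditions (b), (c) and (d) do not involve $\beta$ and are equivalent by Theorem 1. Finally, (d) implies (a). ∎

## E Proofs for the learning examples

Let $\mathcal H$ be the linear span of the Hessians of a loss $F$. It contains the Hessians of all partial derivatives of $F$. A reducing subspace $V$ is invariant under $\mathcal H$. Consequently, an eigenvector for a simple eigenvalue of any matrix in $\mathcal H$ lies in $V$ or in $V^\perp$.

We also use a classical fact about ridge functions (see Pinkus, 2015). If the $z_i$ are nonzero and pairwise nonparallel, and the $\psi_i$ are analytic and not polynomials, then the functions $\psi_i(\langle z_i,\cdot\rangle)$ are linearly independent modulo polynomials. To isolate term $i$ in a relation, differentiate once for each $l\ne i$, in a direction orthogonal to $z_l$ but not to $z_i$. Then differentiate along $z_i$ until the polynomial disappears.

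### E.1 Proof of Corollary 1

Let the dataset have $n$ examples and mean label $\bar y$. Let $e_j$ be the coordinate vector of $v_j$, and put $\bar\sigma_j=\frac1n\sum_i\sigma(\langle u_j,\xi_\vartheta(z_i)\rangle)$. Then
$$\partial_{v_0}F=v_0-\bar y+\sum_{j\ge1}v_j\bar\sigma_j,\qquad\partial_{v_0}\partial_{v_j}F=\bar\sigma_j.$$
Since $\bar\sigma_j$ is nonconstant, $F$ is not quadratic.

Let $V$ reduce $F$. Fix $\vartheta$, and consider points with $v=0$ and $u_j=(0,\dots,0,t_j)$. At such points $\nabla\bar\sigma_j=\sigma'(t_j)\zeta_j$, where $\zeta_j\ne0$ is the mean feature vector placed in the block of $u_j$. The Hessian of $\partial_{v_0}F$ there is
$$\sum_{j\ge1}\sigma'(t_j)\big(e_j\zeta_j^\top+\zeta_je_j^\top\big).$$
Varying $t_j$ alone shows that $e_j\zeta_j^\top+\zeta_je_j^\top\in\mathcal H$. With $\hat\zeta_j=\zeta_j/\|\zeta_j\|$, each of the eigenvectors $e_j\pm\hat\zeta_j$ therefore lies in $V$ or in $V^\perp$.

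The matrix $\nabla^2\bar\sigma_j$ also belongs to $\mathcal H$. Identifying feature vectors with their copies in the block of $u_j$, we have
$$\big\langle e_j+\hat\zeta_j,\ \nabla^2\bar\sigma_j\,(e_j-\hat\zeta_j)\big\rangle=-\frac{\sigma''(t_j)}n\sum_i\langle\xi_\vartheta(z_i),\hat\zeta_j\rangle^2.$$
This is nonzero for a suitable $t_j$. So the two eigenvectors lie in the same subspace, and $e_j$ lies there too.

Moreover, $\langle e_j,He_l\rangle=\sigma(t_j)\sigma(t_l)$ is nonzero for suitable $t_j,t_l$. Hence $e_1,\dots,e_J$ all lie in the same subspace. Exchanging $V$ and $V^\perp$ if necessary, assume that it is $V$.

Let $e\in V^\perp$. Then $\partial_eF$ does not depend on $v_1,\dots,v_J$, and $e$ has no component along these coordinates. Evaluating at $v_1=\dots=v_J=0$ gives $\partial_eF=\langle e,e_0\rangle(v_0-\bar y)$. Therefore $He=\langle e,e_0\rangle e_0$ lies in $V^\perp$. But $e_0\notin V^\perp$, since $\langle e_0,He_1\rangle=\bar\sigma_1\not\equiv0$. It follows that $\langle e,e_0\rangle=0$ and $\partial_eF=0$.

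Thus, for every reducing subspace, all gradients lie in that subspace or all lie in its complement. So $F-F(0)$ is irreducible and the remaining factors of $F$ are zero. Theorem 1 and (2) give the first assertion.

Under the additional hypotheses, the feature vectors are pairwise nonparallel at some $\vartheta$, because they are distinct and end in $1$. By ridge independence, the function $u_1\mapsto\bar\sigma_1$ at this $\vartheta$ determines which examples the child contains. Distinct partitions therefore have distinct signatures. For each of the finitely many pairs of partitions, $P_{4Kd}-P'_{4Kd}$ is a nonzero analytic map, and its zero set has measure zero. ∎

### E.2 Proof of Corollary 2

A child with $n_k$ examples has Hessian $\gamma I+n_k^{-1}\sum_i\psi_i''(\langle z_i,w\rangle)z_iz_i^\top$. By ridge independence, $\mathcal H$ contains each $z_iz_i^\top$. So $V$ reduces the child exactly when each of its vectors $z_i$ lies in $V$ or in $V^\perp$.

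The spans $U_C$ of the child's clusters $C$ are therefore mutually orthogonal minimal reducing subspaces. The corresponding irreducible factors are
$$f_C(w)=\frac1{n_k}\sum_{i\in C}\big[\psi_i(\langle z_i,w\rangle)-\psi_i(0)\big]+\frac\gamma2\|\Pi_{U_C}w\|^2.$$
By ridge independence, $f_C$ determines the pair $(C,n_k)$. Conversely, this pair determines $f_C$ and its mass.

All remaining factors are quadratic, with curvature $\gamma$ and $r=0$. Thus every $R_\lambda$ vanishes, and (2) determines $W_\gamma$, the only possibly nonzero weight. The signature is therefore equivalent to the list of pairs $(C,n_k)$, and Theorem 1 applies. ∎
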